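# Simple bounded quadratic programming: one negative eigenvalue defeats affine scaling, and two make KKT points CLS-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan designed their affine scaling matrix so that one ellipsoidal step solves a linear program with simple bounds. We ask how far this idea extends to quadratic objectives, and show that the answer depends on the number of negative eigenvalues of the Hessian. With none, a diagonal scaling, possibly with infinite semi-axes, still reaches a minimizer in one step. With one, an approximate KKT point can be computed in time polynomial in the size of the rational data and the number of digits of accuracy. Nevertheless, there are such problems and interior starting points from which every descent method that moves along line segments needs exponentially many steps. This includes truncated ellipsoidal steps with any scaling matrices. With two, computing an approximate KKT point, to a tolerance given in binary, is complete for the class CLS. No algorithm is then polynomial unless every problem in CLS is. This hardness was previously known only without a bound on the number of negative eigenvalues.

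**Keywords:** bound constrained optimization; affine scaling; trust region; quadratic programming; KKT point; complexity

## 1. Introduction

Our subject is the quadratic program with simple bounds

$$\min\ q(x)=c^{\mathrm T}x+\tfrac12x^{\mathrm T}Bx\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1}$$

where $B$ is symmetric and the bounds $l<u$ are finite. Let $\nu$ be the number of negative eigenvalues of $B$, and let $g=\nabla q$. We ask only for first-order solutions. The gap

$$\gamma(x)=\max_{y\in\mathcal F}\ g(x)^{\mathrm T}(x-y)$$

vanishes exactly at the Karush–Kuhn–Tucker (KKT) points. We call $x\in\mathcal F$ an *$\varepsilon$-KKT point* if $\gamma(x)\le\varepsilon$.

Affine scaling methods replace the box by an ellipsoid. At an interior point $x$ they solve

$$\min_d\ q(x+d)\quad\text{s.t.}\quad d^{\mathrm T}Wd\le\Delta^2 \tag{2}$$

with a diagonal matrix $W=D^{-2}$, and shorten the step if it is infeasible. Dikin [4] built $W$ from the distances to the bounds, and Coleman and Li [3] also used the gradient. Wang and Yuan [16] derived their scaling by requiring that (2) solve a linear problem in one step. They also suggested that their method would improve with a better solver for its subproblem, a quadratic over the intersection of a ball and a box. When the ball is redundant, that subproblem is (1). Two questions arise. Is there always a scaling for which few steps suffice? If not, can some other algorithm find a KKT point quickly?

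Global minimization of a quadratic over a polyhedron is NP-hard with one negative eigenvalue [13]. Time polynomial in $1/\varepsilon$ suffices for approximate global solutions when $\nu$ is fixed [15], and for approximate KKT points in general [18]. The issue is whether $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$. Fearnley, Goldberg, Hollender and Savani [7] proved that finding a KKT point of (1) is complete for the class CLS. This class equals PPAD $\cap$ PLS [6] and is intractable under cryptographic assumptions [9]. Their reduction simulates a circuit by many nonconvex terms and places no constant bound on $\nu$.

Unconditional lower bounds are known in other settings. Jarre [10] showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock quartic need exponentially many segments. The active set method is exponential under every pivot rule for polynomials of growing degree on a cube [5], and for concave quadratics on polytopes [1]. There are also first-order oracle bounds of order $\varepsilon^{-2}$ for constrained problems [19]. Oracle arguments say little about (1) in small dimension, because $n+1$ gradients determine the problem.

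We answer both questions in terms of $\nu$.

- If $\nu=0$, one step of the form (2), with $W\succeq0$, solves (1) (Theorem 2.1).
- If $\nu=1$, bisection finds an $\varepsilon$-KKT point in polynomial time (Theorem 2.2). Yet, from suitable starting points, every descent method that moves along segments needs $2^{\Omega(n)}$ steps, whatever its scaling. Its dependence on the accuracy is determined up to logarithmic factors (Theorem 3.1).
- If $\nu\le2$, finding an $\varepsilon$-KKT point, with $\varepsilon$ in binary, is already CLS-complete (Theorem 4.1).

The last statement is the main result. It locates the threshold for tractability, and it gives a short new derivation of the theorem of [7] from that of [6].

Both negative results use repeated folding of an interval. Folding, and the resulting compact descriptions of a parabola, appear in [1,2,8,17]. Shifted grids of local affine functions appear in [7]. The new step is to read all the binary digits of a variable at the cost of one negative eigenvalue. A circuit acting on these digits can then be simulated by a convex program, which creates no spurious KKT points.

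Section 2 gives the two positive results, and Section 3 treats descent methods. Section 4 proves the hardness theorem, and Section 5 concludes.

**Notation** The symbol $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto $\mathcal F$. The projected gradient $\hat g$ is obtained from the gradient by deleting its positive components at active lower bounds and its negative components at active upper bounds. In statements about running time, all data are rational and written in binary.

## 2. The algorithms for at most one negative eigenvalue

The derivation in [16] extends directly to convex problems. We allow zero diagonal entries in $W$, which correspond to infinite semi-axes.

**THEOREM 2.1** *Let $B\succeq0$, let $l<x<u$, and let $x_*$ solve (1). Then $d_*=x_*-x$ solves (2) for some diagonal $W\succeq0$ and some $\Delta\ge0$.*

*Proof* Put $W_{ii}=-g_i(x_*)/(d_*)_i$ if $g_i(x_*)\ne0$, and $W_{ii}=0$ otherwise. In the first case $(x_*)_i$ lies at a bound, and the KKT conditions give $W_{ii}>0$. Since $g(x_*)+Wd_*=0$, the vector $d_*$ minimizes the convex function $q(x+d)+\frac12d^{\mathrm T}Wd$. Take $\Delta^2=d_*^{\mathrm T}Wd_*$. ■

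For $B=0$, $l=0$ and $c>0$, this gives $W_{ii}=c_i/x_i$, the scaling of [16] up to a scalar factor.

Now let $\nu=1$. Symmetric elimination gives, in polynomial time, a rational decomposition $B=B_+-\kappa\xi\xi^{\mathrm T}$ with $B_+\succeq0$ and $\kappa>0$. For a real number $s$, let $x(s)$ minimize the convex function

$$q_s(x)=c^{\mathrm T}x+\tfrac12x^{\mathrm T}B_+x-\kappa s\,\xi^{\mathrm T}x$$

over $\mathcal F$. For rational $s$, such a point is computable exactly in polynomial time [11]. The following is the usual bisection for a one-dimensional fixed point.

**ALGORITHM 2.1** *Bisection along the concave direction*

*Step 0: Initialization.* Let $[s_-,s_+]$ be the range of $\xi^{\mathrm T}x$ on $\mathcal F$, and let $\omega$ be its length.

*Step 1: Termination test.* If $\kappa\omega(s_+-s_-)\le\varepsilon$, return $x(s_-)$.

*Step 2: Bisection.* Let $s=(s_-+s_+)/2$. If $\xi^{\mathrm T}x(s)\ge s$, set $s_-=s$. Otherwise set $s_+=s$. Go to Step 1.

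**THEOREM 2.2** *If $\nu\le1$, an $\varepsilon$-KKT point of (1) can be computed in time polynomial in the size of the data and of $\varepsilon$.*

*Proof* The case $\nu=0$ is [11]. For $\nu=1$, adding the optimality inequalities for two values of $s$ shows that $\xi^{\mathrm T}x(s)$ is nondecreasing in $s$. Algorithm 2.1 therefore maintains

$$s_-\le\xi^{\mathrm T}x(s_-)\le\xi^{\mathrm T}x(s_+)\le s_+.$$

Since $g(x)=\nabla q_s(x)+\kappa(s-\xi^{\mathrm T}x)\xi$, we have $\gamma(x(s))\le\kappa\omega|s-\xi^{\mathrm T}x(s)|$. Hence the returned point is $\varepsilon$-KKT. The number of bisections is $O(\log(2+\kappa\omega^2/\varepsilon))$. ■

## 3. Worst-case convergence properties of descent methods

We measure stationarity by

$$R(x)=x-\Pi(x-g(x)),\qquad S(x)=g(x)^{\mathrm T}R(x).$$

Componentwise, $g_iR_i\ge R_i^2$ and $|R_i|\le|\hat g_i|$. In particular,

$$\|R\|^2\le S\le\gamma,\qquad \|R\|\le\|\hat g\|.$$

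A continuous path has *order at most $p$* if every affine function changes sign at most $p$ times along it. A polygonal path with $p$ segments is an example. We consider sequences satisfying the first, or both, of the following assumptions.

**(AS.1)** Each $x_k$ is joined to $x_{k+1}$ by a path in $\mathcal F$ of order at most $p$ on which $q\le q(x_0)$.

**(AS.2)** On this path $q\le q(x_k)$. Moreover, $q(x_k)-q(x_{k+1})\ge\beta\min\{S(x_k),1\}$ for a fixed $\beta\in(0,1]$.

Nothing is assumed about how the steps are computed. A global solution $d$ of (2) satisfies $g^{\mathrm T}d\le0$, by comparison with $-d$. Whenever $g^{\mathrm T}d\le0$ and $q(x+d)\le q(x)$, we have, for $0\le\theta\le1$,

$$q(x+\theta d)-q(x)\le\theta^2\,[q(x+d)-q(x)]\le0.$$

Thus truncated ellipsoidal steps satisfy (AS.1) with $p=1$, for every choice of scalings and radii. So do the accepted steps of the method in [16], whenever they are descent directions. Assumption (AS.2) is a Cauchy-type condition. If $\|B\|\le5$, it holds with $\beta=1/10$ for the step to $\Pi(x-g/5)$ followed by any further descent. Steps that jump across a region of higher objective values are not covered.

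We now define the folding. Fix $m\ge2$, and put $N=2^m$ and $a_j=2^{m-j}$. For $s\in[0,N]$, let

$$T_0(s)=s,\qquad T_j(s)=|T_{j-1}(s)-a_j|,\quad j=1,\dots,m.$$

By induction, $T_j(s)$ is the distance from $s$ to the nearest odd multiple of $a_j$. Given $t_0\in[0,N]$ and $v_j,w_j\ge0$, write

$$t_j=v_j+w_j,\qquad r_j=t_{j-1}-a_j-v_j+w_j. \tag{3}$$

Since $t_j=|t_{j-1}-a_j-r_j|+2\min\{v_j,w_j\}$, induction gives

$$|t_j-T_j(t_0)|\le\sum_{i\le j}\big(|r_i|+2\min\{v_i,w_i\}\big). \tag{4}$$

The test problem has $n=2m+1$ variables $x=(t_0,v_1,w_1,\dots,v_m,w_m)$ and feasible set $\mathcal F=[0,N]^n$. Its objective is

$$q=E-\alpha t_0,\qquad E=\sum_{j=1}^m\big(\tfrac12r_j^2+\lambda_jv_jw_j\big),\qquad\lambda_j=\frac2{j+1}, \tag{5}$$

where $\alpha>0$. Note that $1/m\le\lambda_j\le1$. For every $t_0$ there is a feasible point with $E=0$: take $v_j$ and $w_j$ to be the positive and negative parts of $T_{j-1}(t_0)-a_j$. Hence $\min q=-\alpha N$. Put

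$$\eta=(16m)^{-2},\qquad\delta=\frac{\alpha}{4\sqrt m},\qquad\mathcal V=\{x\in\mathcal F:E(x)\le\eta\}.$$

**LEMMA 3.1** *The Hessian of (5) is banded, has norm at most 5, and has exactly one negative eigenvalue.*

*Proof* Bandedness is clear from (3). With $y_j=v_j-w_j$,

$$x^{\mathrm T}Bx=\sum_j(t_{j-1}-y_j)^2+\sum_j\frac{t_j^2-y_j^2}{j+1}.$$

The first sum lies in $[0,4\|x\|^2]$, and the second is at most $\|x\|^2$ in absolute value. Completing the squares in the $y_j$ and telescoping gives

$$x^{\mathrm T}Bx=\sum_j\frac j{j+1}\Big(y_j-\frac{j+1}jt_{j-1}\Big)^2+\frac{t_m^2}{m+1}-t_0^2.$$

The linear forms that are squared here are independent, so $\nu=1$. ■

**LEMMA 3.2** *On $\mathcal V$ we have $|t_j-T_j(t_0)|\le1/4$ for all $j$. Along a path in $\mathcal V$ of order at most $p$, the variable $t_0$ increases by less than $3p$.*

*Proof* By the Cauchy–Schwarz inequality, the right side of (4) is at most $\sqrt{2m\eta}+2m\sqrt\eta\le1/4$. Now $T_m$ equals 1 at even integers and 0 at odd integers. Hence the affine function $t_m-1/2$ is positive when $t_0$ is even and negative when $t_0$ is odd. An increase of $3p\ge p+2$ would take $t_0$ through $p+2$ consecutive integers. This would produce $p+1$ sign changes. ■

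**LEMMA 3.3** *Let $x\in\mathcal V$. If $\|R(x)\|\le\delta$, then $t_0\ge N-\delta$. Moreover, $E(x)\le66m^3S(x)$.*

*Proof* With $r_{m+1}=0$, the gradient is

$$g_{t_0}=r_1-\alpha,\qquad g_{v_j}=r_{j+1}-r_j+\lambda_jw_j,\qquad g_{w_j}=r_{j+1}+r_j+\lambda_jv_j.$$

On $\mathcal V$ we have $|r_j|\le1/8$ and $t_j\le N/2+1/4$ for $j\ge1$. The upper bounds therefore do not affect these components of $R$:

$$R_{v_j}=\min\{v_j,g_{v_j}\},\qquad R_{w_j}=\min\{w_j,g_{w_j}\}.$$

Let $\rho_j=\max\{|R_{v_j}|,|R_{w_j}|\}$. We claim that $|r_j|\le|r_{j+1}|+2\rho_j$. By symmetry, assume $r_j\ge0$. Either $w_j\le\rho_j$ or $g_{w_j}\le\rho_j$. In the first case the claim follows from $g_{v_j}\ge-\rho_j$. In the second it follows from the formula for $g_{w_j}$. Summing the claim gives

$$|r_j|\le2\sqrt m\,\|R\|\le2\sqrt{mS}\quad\text{for all }j. \tag{43}$$

If $\|R\|\le\delta$, then $g_{t_0}\le-2\sqrt m\,\delta<-\delta$. Since $R_{t_0}=\max\{t_0-N,g_{t_0}\}$, the first assertion follows.

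For the second, fix $j$ and assume by symmetry that $v_j\ge w_j$.

*Case 1* $\lambda_jv_j\le8\sqrt{mS}$. Then $\lambda_jv_jw_j\le(\lambda_jv_j)^2/\lambda_j\le64m^2S$.

*Case 2* $\lambda_jv_j>8\sqrt{mS}$. The bound on the $r_j$ gives $g_{w_j}\ge\lambda_jv_j/2$, and so $R_{w_j}\ge\lambda_jw_j/2$. Hence $\lambda_jv_jw_j\le4g_{w_j}R_{w_j}/\lambda_j\le4mS$.

Adding the terms $r_j^2/2\le2mS$ and summing over $j$ completes the proof. ■

**THEOREM 3.1** *Consider (5), and let $x_0\in\mathcal F$ satisfy $t_0\le N/4$ and $E\le\alpha$. Such points include an open subset of the interior of $\mathcal F$. Suppose that either*

*(a) (AS.1) holds and $\alpha=\eta/(2N)$, or*

*(b) (AS.1) and (AS.2) hold and $\alpha=\beta\eta/(800pm^3)$.*

*Then $\|R(x_k)\|>\delta$, and hence $\gamma(x_k)>\delta^2$, for every $k\le N/(6p)$. With $\phi=q(x_0)-\min q$, this number of iterations is*

$$\Omega\Big(\frac{\sqrt\phi}{p\,m^{3/2}\,\delta}\Big)\ \text{ in case (a)},\qquad\Omega\Big(\frac{\beta\phi}{p^2m^6\,\delta^2}\Big)\ \text{ in case (b)},$$

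*and $m\le\log_2(\phi/\delta^2)$.*

*Proof* We first show that all the paths stay in $\mathcal V$. In case (a),

$$E=q+\alpha t_0\le\alpha+\alpha N\le\eta$$

on every path.

In case (b), we prove by induction that $E(x_k)\le\eta/2$. Note that $3p\alpha\le\beta\eta/(264m^3)\le\eta/4$. Suppose that the path from $x_k$ reaches a first point with $E=\eta$. Up to that point it lies in $\mathcal V$. Lemma 3.2 and (AS.2) then give $E<E(x_k)+3p\alpha<\eta$ there, a contradiction. Thus the path lies in $\mathcal V$, and

$$E(x_{k+1})\le E(x_k)+3p\alpha-\beta\min\{S(x_k),1\}.$$

If $E(x_k)\le\eta/4$, the right side is at most $\eta/2$. Otherwise Lemma 3.3 gives $S(x_k)\ge\eta/(264m^3)$, so $E(x_{k+1})\le E(x_k)$.

In both cases, Lemma 3.2 shows that $t_0\le3N/4<N-\delta$ at $x_k$ whenever $k\le N/(6p)$. Lemma 3.3 gives $\|R(x_k)\|>\delta$. The last assertions follow from $\frac34\alpha N\le\phi\le2\alpha N$ and the definitions of $\alpha$, $\eta$ and $\delta$. ■

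In case (a), $\log(1/\delta)=O(n)$. Algorithm 2.1 therefore reaches $\gamma\le\delta^2$ in time polynomial in $n$, while every choice of scalings requires $2^{\Omega(n)}$ truncated ellipsoidal steps.

Both exponents of $\delta$ are the best possible for problems with $\|B\|\le5$ and $\delta\le1$. Under (AS.2), summing the decreases gives $\|R\|\le\delta$ within $\phi/(\beta\delta^2)$ iterations.

For (AS.1), consider the projected gradient sequence $z_{i+1}=\Pi(z_i-g(z_i)/5)$, and let $h_i=q(z_0)-q(z_i)$. As long as $\|R(z_i)\|>\delta$, we have

$$h_{i+1}-h_i\ge\tfrac\delta2\|z_{i+1}-z_i\|\ge\delta^2/10.$$

If $h_j-h_i\le\delta\sqrt{h_i}/2$ for some $j>i$, the chord from $z_i$ to $z_j$ has length at most $\sqrt{h_i}$. On this chord $q\le q(z_i)+\frac58h_i\le q(z_0)$. The longest such chord, followed by one gradient step, either terminates or increases $\sqrt h$ by at least $\delta/10$. Hence $O(1+\sqrt\phi/\delta)$ segments suffice.

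## 4. Computational hardness with two negative eigenvalues

We use the following theorem of Fearnley, Goldberg, Hollender and Savani [6].

> The following problem is CLS-hard, even when the input is promised to be as described. One is given rationals $\varepsilon,L>0$ in binary and a continuously differentiable function $f$ on $[0,1]^2$ with $L$-Lipschitz gradient. The function and its gradient are given by circuits that can be evaluated exactly at rational points in polynomial time. The task is to find a point at which the projected gradient of $f$ has norm at most $\varepsilon$.

Fix such an instance. Take the least $m\ge2$ with $N=2^m\ge12L/\varepsilon$. Put $h=1/N$, and let $\mathcal G=\{0,h,\dots,1\}^2$.

Let $H(z)=f(z)+L\|z\|^2$. For $\zeta\in\mathcal G$, let $\ell_\zeta$ be the tangent plane of $H$ at $\zeta$, with each of its three coefficients rounded with error at most $Lh^2/192$. We use one fixed binary format of polynomial length for all the coefficients. Define

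$$\tilde H=\max_{\zeta\in\mathcal G}\ell_\zeta,\qquad\tilde f(z)=\tilde H(z)-L\|z\|^2.$$

**LEMMA 4.1** *Let $z,\bar z\in[0,1]^2$. If $\ell_\zeta(z)=\tilde H(z)$, then $\|z-\zeta\|\le5h/4$. If $\|z-\bar z\|\le h/2$, then*

$$\tilde f(z)-\tilde f(\bar z)\le\nabla f(\bar z)^{\mathrm T}(z-\bar z)+6Lh\|z-\bar z\|.$$

*Proof* Put $\theta=Lh^2/64$. For every $\zeta\in\mathcal G$,

$$\tfrac L2\|z-\zeta\|^2-\theta\le H(z)-\ell_\zeta(z)\le\tfrac{3L}2\|z-\zeta\|^2+\theta.$$

Some grid point lies within $h/\sqrt2$ of $z$. Comparing it with a maximizer $\zeta$ gives

$$\|z-\zeta\|^2\le\tfrac32h^2+4\theta/L=(5h/4)^2.$$

For this maximizer,

$$\tilde H(z)-\tilde H(\bar z)\le\nabla\ell_\zeta^{\mathrm T}(z-\bar z),\qquad\|\nabla\ell_\zeta-\nabla H(\bar z)\|\le\theta+3L\cdot\tfrac74h\le6Lh.$$

It remains to add the inequality $-L\|z\|^2+L\|\bar z\|^2\le-2L\bar z^{\mathrm T}(z-\bar z)$. ■

Our aim is to represent $\tilde f$ exactly as the value function of a quadratic program that is concave only in $z$.

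A *chain over* $s\in[0,N]$ is a collection of variables $v_j,w_j\in[0,N]$ satisfying the linear equations $r_1=\dots=r_m=0$ of (3), with $t_0=s$. Its *defect* is $\Phi=\sum_jv_jw_j\ge0$. For every $s$ there is a chain with $\Phi=0$, and it has $t_j=T_j(s)$.

**LEMMA 4.2** *Every chain over $s$ satisfies*

$$4\Phi=t_m^2-s^2+\sum_{j=1}^m(2a_jt_{j-1}-a_j^2). \tag{7}$$

*If $s$ is at distance at least $1/8$ from the integers, then $|t_j-T_j(s)|\le1024N\Phi$ for all $j$.*

*Proof* We have $4v_jw_j=t_j^2-(t_{j-1}-a_j)^2$, and summation gives (7).

Put $e_j=|t_j-T_j(s)|$. If $\Phi>1/512$, the estimate follows from $e_j\le2N$. Otherwise we prove by induction that

$$e_j\le32\sum_{i\le j}v_iw_i\le1/16.$$

This holds for $j=0$. Since $T_j(s)\ge1/8$, the bound for $j-1$ gives

$$\max\{v_j,w_j\}\ge|t_{j-1}-a_j|\ge T_j(s)-e_{j-1}\ge1/16.$$

Thus $\min\{v_j,w_j\}\le16v_jw_j$, and (4) completes the induction. ■

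We next define a polytope $\mathcal P$, whose first two coordinates are $z\in[0,1]^2$. For each of the 25 *classes* $\mu\in\{0,1,2,3,4\}^2$, it has the following variables and constraints.

**(P.1)** *Digits.* For $i=1,2$, put

$$s_{\mu,i}=(Nz_i-\mu_i)/5+3/2.$$

The numbers $s_{\mu,i}\pm1/8$ lie in $[0,N]$. Introduce a chain over each, with values $t_j^+$ and $t_j^-$ respectively. Introduce also the variables

$$b_j=\tfrac12+2(t_j^+-t_j^-)\in[0,1],\qquad j=1,\dots,m.$$

The two coordinates together give a vector $b^\mu\in[0,1]^{2m}$.

**(P.2)** *Circuit.* A vector $\bar b\in\{0,1\}^{2m}$ encodes in binary a pair $k\in\{0,\dots,N-1\}^2$. Let $\zeta_\mu(\bar b)\in\mathcal G$ be the projection onto $[0,1]^2$ of the point with coordinates $h(5k_i-5+\mu_i)$.

The map from $\bar b$ to the coefficients of $\ell_{\zeta_\mu(\bar b)}$ is computable in polynomial time. We can therefore construct, in polynomial time, a circuit of AND and NOT gates that outputs the binary digits of their positive and negative parts. The value $\ell_{\zeta_\mu(\bar b)}(z)$ is then a fixed linear combination of products of an output digit with $1$, $z_1$ or $z_2$. We regard these products as further AND gates.

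Feed $b^\mu$ into this circuit. Represent the negation of $y$ by $1-y$. Represent an AND gate with inputs $y',y''$ by a variable $y\in[0,1]$ subject to the McCormick inequalities [12]

$$y\le y',\qquad y\le y'',\qquad y\ge y'+y''-1. \tag{8}$$

Let $o_\mu$ be the resulting value of the linear combination.

**(P.3)** *Maximum.* Let $G$ bound the number of AND gates in each class. Let $U\ge1$ bound the sum of the absolute values of the weights in each $o_\mu$. One variable $\tau\in[-U,U]$, shared by all classes, satisfies $\tau\ge o_\mu$.

Let $\Psi$ be the sum of the defects of all 100 chains, and put

$$K=2^{G+11}NU,\qquad\kappa=2L+KN^2.$$

Define $Q$ to be the quadratic obtained from

$$\tau+K\Psi-L\|z\|^2 \tag{9}$$

by substituting (7) for each defect. Thus $Q$ agrees with (9) on $\mathcal P$. The descriptions of $\mathcal P$ and $Q$ have polynomial size.

**LEMMA 4.3** *The function $Q+\frac\kappa2\|z\|^2$ is convex. For every $z\in[0,1]^2$, the minimum of $Q$ over the points of $\mathcal P$ with first coordinates $z$ exists and equals $\tilde f(z)$.*

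*Proof* By (7), each chain contributes to $Q$ a convex term $Kt_m^2/4$, an affine term, and $-KN^2z_i^2/100$. There are 50 chains for each $i$. This proves the first assertion.

*Upper bound.* Fix $z$, and choose all chains with zero defect. Each $T_j$ is 1-Lipschitz, so $b^\mu\in[0,1]^{2m}$. Let $\bar b$ be a random vector in $\{0,1\}^{2m}$ with mean $b^\mu$, and give each gate its expected value under exact evaluation at $\bar b$.

Exact evaluations satisfy the linear inequalities (8), so their expectations do too. The output $o_\mu$ is an average of values $\ell_\zeta(z)$, and hence is at most $\tilde H(z)$. We may take $\tau=\tilde H(z)$. This gives a point of $\mathcal P$ with $Q=\tilde f(z)$.

*Lower bound.* Take any point of $\mathcal P$, and let $\zeta$ attain the maximum in $\tilde H(z)$. Write $N\zeta_i=5k_i-5+\mu_i$ with $0\le\mu_i\le4$, and let $\bar b$ encode $k$. Then $\zeta=\zeta_\mu(\bar b)$. By Lemma 4.1,

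$$\big|s_{\mu,i}-k_i-\tfrac12\big|=N|z_i-\zeta_i|/5\le\tfrac14.$$

Both numbers $s_{\mu,i}\pm1/8$ therefore lie in $[k_i+\frac18,k_i+\frac78]$.

On $[k_i,k_i+1]$, the slope of $T_j$ is $+1$ if the binary digit of $k_i$ with weight $a_j$ is 1, and $-1$ otherwise. That digit consequently equals

$$\tfrac12+2\big[T_j(s_{\mu,i}+\tfrac18)-T_j(s_{\mu,i}-\tfrac18)\big].$$

Lemma 4.2 now yields

$$\|b^\mu-\bar b\|_\infty\le2^{11}N\Psi.$$

Compare the gate variables with their exact values at $\bar b$. Every AND gate has an input, say $y'$, whose exact value is 0 or 1. Suppose both inputs have error at most $\sigma$. If that exact value is 0, then $0\le y\le\sigma$. If it is 1, then $y''-\sigma\le y\le y''$. In either case the output has error at most $2\sigma$. Negation preserves the error. Hence

$$\tau\ge o_\mu\ge\ell_\zeta(z)-2^GU\|b^\mu-\bar b\|_\infty\ge\tilde H(z)-K\Psi.$$

By (9), $Q\ge\tilde f(z)$. ■

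We can now prove the main result.

**THEOREM 4.1** *Given rational data for (1) with $\nu\le2$, and a tolerance $\varepsilon'>0$ in binary, finding an $\varepsilon'$-KKT point is CLS-complete.*

*Proof* Membership in CLS holds without any restriction on $\nu$ [6,7]. We prove hardness by completing the reduction from the problem stated at the start of this section.

Add bounded slack variables, so that $\mathcal P=\{x\in\mathcal F:Ax=e\}$ for a box $\mathcal F$. Define

$$q(x)=Q(x)+\frac\Gamma2\|Ax-e\|^2,\qquad\sigma=\frac{Lh}\kappa\le\frac h2,\qquad\varepsilon'=\frac{Lh\sigma}4,$$

where $\Gamma>0$ is chosen below. By Lemma 4.3, $q+\frac\kappa2\|z\|^2$ is convex. The Hessian of $q$ therefore has at most two negative eigenvalues.

We first choose $\Gamma$. Let $\bar x\in\mathcal F$ have first coordinates $\bar z$, and put $\rho=\|A\bar x-e\|$. By Lemma 4.3, the system

$$x\in\mathcal F,\qquad z=\bar z,\qquad Ax=e$$

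is solvable. The sensitivity theorem for linear inequalities [14, Theorem 10.5] gives a solution $x'$ with $\|x'-\bar x\|\le\Theta\rho$. Here $\Theta$ depends only on the constraint matrix, and Cramer's rule supplies a value of polynomial bit length.

Let $L_Q$ be a Lipschitz constant of $Q$ on $\mathcal F$, also of polynomial bit length. Take $\Gamma=(L_Q\Theta)^2/(2\varepsilon')$. Then

$$q(\bar x)\ge Q(x')-L_Q\Theta\rho+\frac\Gamma2\rho^2\ge\tilde f(\bar z)-\varepsilon'. \tag{10}$$

The problem $q$ and the tolerance $\varepsilon'$ have been constructed in polynomial time.

Now let $\bar x$ be an $\varepsilon'$-KKT point of $q$. Convexity of $q+\frac\kappa2\|z\|^2$ gives, for all $x\in\mathcal F$,

$$q(x)\ge q(\bar x)+g(\bar x)^{\mathrm T}(x-\bar x)-\frac\kappa2\|z-\bar z\|^2\ge q(\bar x)-\varepsilon'-\frac\kappa2\|z-\bar z\|^2.$$

For a given $z$, choose $x\in\mathcal P$ attaining the minimum in Lemma 4.3, so that $q(x)=\tilde f(z)$. Together with (10), this shows that

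$$\tilde f(z)-\tilde f(\bar z)\ge-\frac\kappa2\|z-\bar z\|^2-2\varepsilon'\quad\text{for all }z\in[0,1]^2. \tag{11}$$

Let $z$ be obtained from $\bar z$ by adding $\pm\sigma$ to its $i$th coordinate. If $z\in[0,1]^2$, the right side of (11) equals $-Lh\sigma$. Lemma 4.1 then gives

$$\pm\,\partial_if(\bar z)\ge-7Lh. \tag{12}$$

Finally, move each coordinate of $\bar z$ that is closer than $\sigma$ to a bound onto that bound, and call the result $z'$. This changes $\nabla f$ by at most $Lh$. For a coordinate that was not moved, (12) holds with both signs. For one that was moved, it holds for the direction pointing into the square.

Each component of the projected gradient of $f$ at $z'$ is therefore at most $8Lh$ in absolute value. Its norm is at most $12Lh\le\varepsilon$, so $z'$ solves the original instance. ■

Since $\gamma(x)\le\|\hat g(x)\|\,\|u-l\|$, the hardness also holds for the projected gradient test used in [16], and for exact KKT points. A diagonal rescaling preserves $\nu$ and $\gamma$, so the box may be taken to be $[0,1]^n$. The reduction uses a tolerance that is exponentially small relative to the data, in keeping with the approximation scheme of [18].

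## 5. Conclusion

The one-step property behind the scaling of Wang and Yuan persists for convex quadratics, but one negative eigenvalue can destroy it. On the examples of Section 3, no sequence of scaling matrices makes truncated ellipsoidal steps polynomial, although bisection solves the same problems in polynomial time. This lower bound is unconditional. It concerns methods that follow descent paths of low order from the stated starting points.

With two negative eigenvalues the obstruction applies to every algorithm. Unless all of CLS is solvable in polynomial time, a first-order solution of (1) cannot be found in time polynomial in the size of the data and the number of digits of accuracy. The same is therefore true of the ball and box subproblem in [16], when its radius is unrestricted and its model Hessian has at most two negative eigenvalues.

## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in convex quadratic maximization*, preprint, 2025.

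[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001), pp. 193–205.

[3] T.F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim. 6 (1996), pp. 418–445.

[4] I.I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Math. Dokl. 8 (1967), pp. 674–675.

[5] Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, in Proc. IPCO, 2025.

[6] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM 70 (2023), Article 7.

[7] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. STOC, 2024.

[8] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, *Large shadows from sparse inequalities*, preprint, 2013.

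[9] P. Hubáček and E. Yogev, *Hardness of continuous local search: query complexity and cryptographic lower bounds*, SIAM J. Comput. 49 (2020), pp. 1128–1172.

[10] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. 28 (2013), pp. 478–484.

[11] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. 20 (1980), pp. 223–228.

[12] G.P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I*, Math. Program. 10 (1976), pp. 147–175.

[13] P.M. Pardalos and S.A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim. 1 (1991), pp. 15–22.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[15] S.A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program. 57 (1992), pp. 279–311.

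[16] X. Wang and Y. Yuan, *A trust region method based on a new affine scaling technique for simple bounded optimization*, Optim. Methods Softw. 28 (2013), pp. 871–888.

[17] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Netw. 94 (2017), pp. 103–114.

[18] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program. 80 (1998), pp. 195–211.

[19] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, preprint, arXiv:2612.32206, 2026.
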